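\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}

\title{A short proof of stationarity for cycles with a\\
non-anticipating Gaussian ARIMA phase shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{Lenart2024}: the process
$y_t=(a+A_t)\sin[\lambda(t+P_t)]$, $t\in\mathbb{Z}$, has mean zero, is stationary up to order $m$, and has explicit moments. Here $\{A_t\}$ is zero-mean, stationary up to order $m$ and independent of $\{P_t\}$, which is a causal Gaussian $\mathrm{ARIMA}(p,1,q)$ process whose unit root does not cancel. Each innovation is required to be independent of the earlier innovations and of the earlier angles $\lambda P_u$ modulo $2\pi$. The original proof uses this condition without stating it, and the theorem is false if it is omitted. The new proof needs no lemmas. A time-dependent term of the moment expansion with a nonzero mean would stay correlated with arbitrarily old innovations, and Bessel's inequality forbids this. That observation replaces the ARIMA algebra, the conditional distributions and the variance asymptotics of the original argument.
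\end{abstract}

\section{Introduction}

Classical stochastic cycles, such as those of \citet{Hannan1970} and \citet{Harvey1985}, are Gaussian, so the mean of their amplitude is a fixed multiple of its standard deviation. To remove this restriction, \citet{Lenart2024} proposed the model
\begin{equation}
y_t=(a+A_t)\sin[\lambda(t+P_t)],\qquad t\in\mathbb{Z},
\label{model}
\end{equation}
with $a\in\mathbb{R}$, a frequency $\lambda\in(0,\pi]$, and mutually independent processes $\{A_t\}$ and $\{P_t\}$ that perturb the amplitude and the phase. His main result (Theorem 4.2 there) is that an integrated Gaussian phase shift makes $\{y_t\}$ stationary up to the same order as $\{A_t\}$, with moments given in closed form. Our aim is a simpler proof of both assertions. Subsection 1.1 recalls earlier work, Subsection 1.2 identifies a hypothesis that the theorem needs, Subsection 1.3 explains our argument, and Subsection 1.4 describes the remaining sections.

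We use the terminology of that paper. A process $\{y_t\}$ is \emph{stationary up to order $m$} when each moment $E(y_{t+\tau_1}\cdots y_{t+\tau_s})$ with $s\le m$ and integer lags is finite and is the same for all $t\in\mathbb{Z}$.

\subsection{Review of earlier work}

Random walks on the circle with no initial time were studied by \citet{Yor1992} in connection with Tsirelson's equation. For independent Gaussian steps whose variances have an infinite sum, the position of the walk is uniformly distributed and independent of the steps. Section 2 of \citet{YanoYor2015} proves this by iterating a recursion for the Fourier coefficients. That recursion relies on independent increments, which among $\mathrm{ARIMA}(p,1,q)$ processes means the random walk.

\citet{Lenart2024} treats general $p$ and $q$ and moments of every order. His proof also accumulates variance over a growing block of innovations, and it uses three lemmas to handle the dependent increments. We know of no other proof of the full theorem. Later, \citet{LKW2024} obtained the mean and autocovariances of a multi-frequency model with a random walk phase, in which one noise drives both the amplitude and the phase. That model is not considered here.

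\subsection{The phase level ambiguity}

An ARIMA equation determines the increments of $\{P_t\}$ but leaves its level free. The level matters in (\ref{model}).

\begin{example}
\label{ex}
Let $a=1$ and $A_t\equiv0$, and let $\{P_t\}$ be a two-sided Gaussian random walk with $P_0=0$. Then $E(y_0^2)=0<E(y_1^2)$, so $\{y_t\}$ is not stationary up to order two.
\end{example}

Some convention is therefore part of the theorem. In \citet{Lenart2024} it appears in the proof of the third lemma of the Appendix, which conditions on the past and takes the new innovations to be independent of it. This past contains the earlier innovations and the earlier values of the phase. We adopt the same convention, but ask for it only modulo $2\pi$ (Assumption \ref{ass} ii)). Our theorem thus covers every process to which the original proof applies. Working modulo $2\pi$ also keeps the statement from being empty. For a real-valued past, no process on $\mathbb{Z}$ satisfies the convention, whereas modulo $2\pi$ a solution always exists (Theorem \ref{level}).

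\subsection{Idea of the proof}

Following \citet{Lenart2024}, we expand a product of sines into terms of the form $F=\exp(i\lambda\sum_j e_jP_{t+\tau_j})$ with signs $e_j=\pm1$. If the signs sum to zero, $F$ involves only increments and its mean is a Gaussian characteristic function. The difficulty is to show that $E(F)=0$ in all other cases.

For this we test $F$ against a single old innovation $\epsilon_r$ of variance $\sigma^2$, and find that
\[
E(\epsilon_rF)=i\sigma^2c_r\,E(F),
\]
where $c_r$ measures the effect of $\epsilon_r$ on the angle of $F$. A shock to an integrated process is permanent, so $c_r$ has a nonzero limit as $r\to-\infty$. The left side is a Fourier coefficient of $F$ along an orthogonal sequence, so it tends to zero. Hence $E(F)=0$.

The tools are classical. The identity is a case of Gaussian integration by parts \citep{Stein1981}. Combining integration by parts with an $L^2$ inequality underlies the lower variance bounds of \citet{Cacoullos1982}, and \citet{Mermin1967} used such a combination to show that an order parameter vanishes. Our contribution is to apply it to (\ref{model}). No result from these papers is assumed.

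\subsection{Article structure}

Section 2 states the theorem and then examines the assumption on the phase. Section 3 compares the two proofs. All proofs are in the Appendix, where the proof of the main theorem comes first and uses no other result of this paper.

\section{Theoretical results}

\subsection{Stationarity and moments}

Fix $\lambda\in(0,\pi]$. For a real-valued process $\{P_t:\,t\in\mathbb{Z}\}$, write $Z_t=\exp(i\lambda P_t)$.

\begin{assumption}
\label{ass}
There are independent $N(0,\sigma^2)$ variables $\{\epsilon_t:\,t\in\mathbb{Z}\}$, with $\sigma>0$, such that:
\begin{itemize}
\item[i)] $P_t-P_{t-1}=\sum_{l\ge0}\phi_l\epsilon_{t-l}$ for all $t$, where the $\phi_l$ are real, $\sum_{l\ge0}|\phi_l|<\infty$ and $\phi_*:=\sum_{l\ge0}\phi_l\ne0$;
\item[ii)] each $\epsilon_r$ is independent of the sigma-field $\mathcal{F}_{r-1}$ generated by $\{\epsilon_u,Z_u:\,u\le r-1\}$.
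\end{itemize}
\end{assumption}

Part i) holds for every Gaussian $\mathrm{ARIMA}(p,1,q)$ model $(1-L)\Psi(L)P_t=\Theta(L)\epsilon_t$, with lag operator $L$, under the usual conventions: the increments are the causal stationary solution, $\Psi$ has no zeros in the closed unit disc, and $\Theta(1)\ne0$. Indeed, the $\phi_l$ are then the Taylor coefficients of $\Theta/\Psi$, and $\phi_*=\Theta(1)/\Psi(1)$. The condition $\Theta(1)\neq0$ says that the unit root does not cancel. It is needed in the original proof too, since $P_t=\epsilon_t$ gives $E(y_t)=a\exp(-\lambda^2\sigma^2/2)\sin\lambda t$.

\begin{theorem}[\citealp{Lenart2024}, Theorem 4.2]
\label{main}
Let $\{A_t\}$ be zero-mean and stationary up to order $m\ge1$, let $\{P_t\}$ satisfy Assumption \ref{ass}, and let the two processes be independent. Then $\{y_t\}$ given by (\ref{model}) is zero-mean and stationary up to order $m$. For $1\le s\le m$ and integers $t$ and $\tau_1\le\dots\le\tau_s$, the moment $E\big(\prod_{j=1}^s y_{t+\tau_j}\big)$ is zero if $s$ is odd. If $s$ is even, it equals
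\begin{equation}
\frac{(-1)^{s/2}}{2^s}\,a_{\boldsymbol{\tau}}
\sum_{\boldsymbol{e}\in\mathcal{P}_0}
\exp\bigg(\!-\frac12\Var\Big(\lambda\sum_{j=1}^s e_jP_{t+\tau_j}\Big)\bigg)
\cos\Big(\lambda\sum_{j=1}^s e_j\tau_j\Big)\prod_{j=1}^s e_j,
\label{moments}
\end{equation}
where
\[
\mathcal{P}_0=\Big\{\boldsymbol{e}\in\{-1,1\}^s:\ \sum_{j=1}^s e_j=0\Big\},
\qquad
a_{\boldsymbol{\tau}}=E\Big(\prod_{j=1}^s(a+A_{t+\tau_j})\Big).
\]
Both evaluations also hold for $s>m$ whenever the product defining $a_{\boldsymbol{\tau}}$ is integrable, although $a_{\boldsymbol{\tau}}$ may then depend on $t$.
\end{theorem}

\begin{remark}
On $\mathcal{P}_0$ we have $\prod_je_j=(-1)^{s/2}$, so the two signs in (\ref{moments}) cancel. If $\gamma_A$ is the autocovariance function of $\{A_t\}$, then for $m\ge2$ and $2n\le m$,
\begin{align*}
E(y_ty_{t+\tau})&=\tfrac12\big(a^2+\gamma_A(\tau)\big)
\exp\big(-\tfrac12\lambda^2\Var(P_\tau-P_0)\big)\cos\lambda\tau,\\
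E(y_t^{2n})&=4^{-n}\tbinom{2n}{n}\,E\big((a+A_t)^{2n}\big).
\end{align*}
The special cases displayed after Theorem 4.2 in \citet{Lenart2024} have $2$ in place of $\frac12$ and omit the factor $4^{-n}\binom{2n}{n}$. The general formula there agrees with (\ref{moments}).
\end{remark}

\subsection{The role of the assumption on the phase}

Example \ref{ex} shows that Assumption \ref{ass} ii) cannot be dropped. The next theorem describes the processes that satisfy it, and what remains true without it. For the random walk, part i) is contained in \citet{Yor1992}; see also \citet{YanoYor2015}.

\begin{theorem}
\label{level}
Let $\{P_t\}$ satisfy Assumption \ref{ass} i). Then:
\begin{itemize}
\item[i)] Assumption \ref{ass} ii) holds if and only if $Z_0$ is uniform on the unit circle and independent of $\{\epsilon_t\}$. In particular, it can be met for every admissible choice of $\lambda$, $\sigma$ and $\{\phi_l\}$.
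\item[ii)] It is impossible for each $\epsilon_r$ to be independent of $\{\epsilon_u,P_u:\,u\le r-1\}$.
\item[iii)] Let $\{A_t\}$ be as in Theorem \ref{main} and independent of $\{P_t\}$. Whatever $P_0$ is, each moment $E\big(\prod_{j=1}^s y_{t+\tau_j}\big)$ with $s\le m$ converges, as $t\to\infty$, to the value given in Theorem \ref{main}.
\end{itemize}
\end{theorem}

Uniformity of the phase is thus a consequence of the convention. The proof of Theorem \ref{main} neither assumes it nor uses it.

\section{Comparison with the existing proof}

Both proofs factor out the amplitude, expand the product of sines, and sort the terms by $k=\sum_je_j$. This outline is due to \citet{Lenart2024}. From there, the original proof takes the following steps.
\begin{itemize}
\item[A.] It derives an ARIMA equation for linear combinations of shifted copies of $\{P_t\}$, and uses it to classify them as stationary or integrated (the second lemma of its Appendix).
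\item[B.] For an integrated process, it rearranges a double series to split a $d$-step increment into a recent and a remote part, and finds the conditional distribution of that increment (the third lemma).
\item[C.] It asserts that the conditional variance diverges with $d$, omitting the details.
\item[D.] It bounds the means of the sine and the cosine through addition formulas and conditional Gaussian expectations (the first and third lemmas), and lets $d\to\infty$.
\end{itemize}
Step A disappears from our proof, because the terms with $k=0$ are visibly functions of the increments and the other terms need no model equation. Steps B--D are replaced by identity (\ref{key}) below and Bessel's inequality. We track one coefficient of one innovation, so there is no conditional distribution to find and no variance to estimate. The zero mean, a separate step in the original, is the case $s=1$.

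\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t_j=t+\tau_j$. For $\boldsymbol{e}\in\{-1,1\}^s$ write, suppressing the dependence on $\boldsymbol{e}$,
\[
k=\sum_{j}e_j,\qquad S=\lambda\sum_{j}e_jP_{t_j},\qquad F=\exp(iS).
\]
The sines in (\ref{model}) are bounded and independent of $\{A_t\}$. So the moment exists, and Euler's formula gives
\begin{equation}
E\Big(\prod_{j}y_{t_j}\Big)=\frac{a_{\boldsymbol{\tau}}}{(2i)^s}
\sum_{\boldsymbol{e}\in\{-1,1\}^s}E(F)\,\exp\Big(i\lambda\sum_{j}e_jt_j\Big)\prod_{j}e_j .
\label{euler}
\end{equation}

\medskip\noindent\textit{Case 1: $k\ne0$.}
Take any $r\le t_1$. By Assumption \ref{ass} i), $P_{t_j}-P_{r-1}$ is a linear series in the innovations, in which $\epsilon_r$ has the coefficient $\phi_0+\dots+\phi_{t_j-r}$. Since $S=\lambda kP_{r-1}+\lambda\sum_je_j(P_{t_j}-P_{r-1})$, we get
\[
F=G_r\exp(ic_r\epsilon_r),\qquad
c_r=\lambda\sum_{j}e_j(\phi_0+\dots+\phi_{t_j-r}),
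\]
where $G_r$ is $Z_{r-1}^k$ times a function of $\{\epsilon_u:\,u\ne r\}$, and $|G_r|=1$. By Assumption \ref{ass} ii), each term of the sequence $\mathcal{F}_{r-1},\epsilon_r,\epsilon_{r+1},\dots$ is independent of all its predecessors jointly. The terms are therefore mutually independent, and $G_r$ is independent of $\epsilon_r$.

Differentiating $E\exp(ic\epsilon_r)=\exp(-c^2\sigma^2/2)$ in $c$ gives
$E\big(\epsilon_r\exp(ic\epsilon_r)\big)=i\sigma^2c\,E\exp(ic\epsilon_r)$.
Setting $c=c_r$ and multiplying by $E(G_r)$, we obtain
\begin{equation}
E(\epsilon_rF)=i\sigma^2c_r\,E(F).
\label{key}
\end{equation}
Let $r\to-\infty$. The variables $\epsilon_r/\sigma$ are orthonormal and $|F|=1$, so the left side tends to zero by Bessel's inequality. On the right, $c_r\to\lambda k\phi_*\ne0$. Hence $E(F)=0$.

\medskip\noindent\textit{Case 2: $k=0$.}
Now $S=\lambda\sum_je_j(P_{t+\tau_j}-P_{t+\tau_1})$. The increments of $\{P_t\}$ form a zero-mean stationary Gaussian sequence, so $S$ is a zero-mean Gaussian variable whose variance does not depend on $t$. Thus $E(F)=\exp(-\frac12\Var S)$. Moreover, $\sum_je_jt_j=\sum_je_j\tau_j$.

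\medskip
Only the terms with $\boldsymbol{e}\in\mathcal{P}_0$ remain in (\ref{euler}). For odd $s$ there are none, and $s=1$ gives $E(y_t)=0$. For even $s$ we have $(2i)^{-s}=(-1)^{s/2}2^{-s}$, and taking real parts gives (\ref{moments}). If $s\le m$, no factor in (\ref{moments}) depends on $t$, which proves stationarity up to order $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
Throughout, $B$ denotes a finite real linear combination of the innovations.

\medskip\noindent
i) Suppose that $Z_0$ is uniform and independent of $\{\epsilon_t\}$. The variable $Z_{r-1}$ is $Z_0$ times a function of $\{\epsilon_t\}$ of modulus one. Given $\{\epsilon_t\}$ it is still uniform, so it is independent of $\{\epsilon_t\}$. Up to null sets, $\mathcal{F}_{r-1}$ is generated by $Z_{r-1}$ and $\{\epsilon_u:\,u\le r-1\}$, and Assumption \ref{ass} ii) follows. To construct such a process, take $P_0$ uniform on $[0,2\pi/\lambda)$ and independent of $\{\epsilon_t\}$, and sum the increments in both directions.

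Conversely, let Assumption \ref{ass} ii) hold, and put $F=Z_0^k\exp(iB)$ for an integer $k\ne0$. If $r\le0$ is smaller than every index occurring in $B$, the derivation of (\ref{key}) applies with $c_r=\lambda k(\phi_0+\dots+\phi_{-r})$. As before, $E(F)=0$. Hence $Z_0$ and any finitely many innovations have the joint Fourier transform of the product of the uniform law and the law of those innovations. This proves the claim.

\medskip\noindent
ii) Otherwise Assumption \ref{ass} ii) would hold for every $\lambda\in(0,\pi]$. Part i) would then give $E\exp(i\lambda P_0)=0$ for all these $\lambda$, which contradicts the continuity of a characteristic function at zero.

\medskip\noindent
iii) We use the notation of the proof of Theorem \ref{main}. Neither (\ref{euler}) nor Case 2 needs Assumption \ref{ass} ii), so it suffices to show that $E(F)\to0$ as $t\to\infty$ when $k\ne0$. Write $F=Z_0^k\exp(iY_t)$ with $Y_t=S-\lambda kP_0$. This $Y_t$ is a linear series in the innovations, in which $\epsilon_r$ has the coefficient $c_r$ for $1\le r\le t_1$. The coefficient depends only on $t-r$, and tends to $\lambda k\phi_*\ne0$ as $t-r\to\infty$. Therefore $\Var Y_t\to\infty$, and for every $B$,
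\[
E\big(\exp(iB)\exp(iY_t)\big)=\exp\big(-\tfrac12\Var(B+Y_t)\big)\to0 .
\]
The variables $\exp(iB)$ span a dense subspace of the square-integrable functions of $\{\epsilon_u\}$, and $|\exp(iY_t)|=1$. So $E\big(H\exp(iY_t)\big)\to0$ for every such function $H$. The choice $H=E\big(Z_0^k\mid\{\epsilon_u\}\big)$ gives $E(F)\to0$.
\end{proof}

\end{document}
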